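# Online Budgeted Maximum Coverage: The Deterministic Competitive Ratio Is $\frac{1}{1-r}+1+O(1-r)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Online Budgeted Maximum Coverage (OBMC), sets with costs arrive one at a time. An algorithm maintains an affordable collection of them, may discard sets irrevocably, and tries to cover as much weight as possible. Let $r<1$ be the largest fraction of the budget taken by a single set. Rawitz and Rosén gave a deterministic $\frac{4}{1-r}$-competitive algorithm.

We determine the optimal deterministic ratio up to an additive term that vanishes as $r\to1$. For every $r\in(0,1)$ we prove a lower bound of $\frac1{1-r}+1$. We give a deterministic algorithm, which does not know $r$, whose ratio is below $\min\{\frac{3.147}{1-r},\frac1{1-r}+4\}$ for every $r\in(0,1)$ and is at most $\frac1{1-r}+1+4(1-r)$ for $r\ge\frac34$. For unrestricted costs, we improve the randomized ratio against an oblivious adversary from $8$ to $5.72$. Both algorithms work for any normalized monotone submodular objective, given a value oracle on the items that have arrived.

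**Keywords:** budgeted coverage, online algorithms, preemption, submodular maximization, knapsack constraint

## 1 Introduction

An instance of Budgeted Maximum Coverage (BMC) consists of weighted elements, sets with costs, and a budget. The task is to buy sets within the budget so that their union is as heavy as possible. The problem generalizes Maximum Coverage, where all costs are equal, and Knapsack, where the sets are disjoint.

Rawitz and Rosén [14] introduced the online version, OBMC. Each set must be accepted or rejected when it is revealed. An accepted set may be dropped later, but a rejected or dropped set is lost for good. The difficulty for deterministic algorithms depends on the largest cost $r$, measured as a fraction of the budget. The main theorem of [14] is a deterministic $\frac4{1-r}$-competitive algorithm, while the lower bound construction given there yields $\frac1{1-r}$. That paper also gives an $8$-competitive randomized algorithm, and asks for an extension to monotone submodular objectives.

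We replace this factor-$4$ gap by an additive gap that is smaller than $3$ for every $r\in(0,1)$ and tends to $0$ as $r\to1$.

### 1.1 Our Contributions

Let $\beta_*\approx3.1462$ be the root greater than $1$ of $x=e^{x-2}$, and define

$$
\alpha(r)=\begin{cases}
\dfrac{1+(\beta_*^{\,r}-1)/r}{1-\beta_*^{-(1-r)}} & 0<r\le\frac12,\\[3mm]
\max\Big\{\alpha(\tfrac12),\ \dfrac1{1-r}+1+4(1-r)\Big\} & \frac12<r<1.
\end{cases}\tag{1}
$$

Our main result is a deterministic algorithm that is $\alpha(r)$-competitive for every $r\in(0,1)$ (Theorem 3.8). Like the algorithm of [14], it does not need to know $r$. The ratio satisfies

$$
\alpha(r)<\min\Big\{\frac{3.147}{1-r},\ \frac1{1-r}+4\Big\},
$$

and for $r\ge\frac34$ it equals $\frac1{1-r}+1+4(1-r)$.

We also show that no deterministic algorithm has a ratio below $\frac1{1-r}+1$, even if $r$ is known and all elements have unit weight (Theorem 2.1). Thus both the leading term and the constant term of $\alpha(r)$ are optimal as $r\to1$. The table gives approximate values.

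| $r$ | $0.1$ | $0.25$ | $0.5$ | $0.75$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|---|
| Upper bound of [14] | 4.44 | 5.33 | 8 | 16 | 40 | 400 |
| New upper bound | 3.44 | 4.04 | 5.84 | 6 | 11.4 | 101.04 |
| New lower bound | 2.11 | 2.33 | 3 | 5 | 11 | 101 |

As $r\to0$ our ratio tends to $\beta_*$. This constant is already known for small items (see Section 1.2), and we claim no improvement in that limit.

For arbitrary costs, including $r=1$, we give a randomized algorithm that is $5.72$-competitive against an oblivious adversary (Theorem 4.1). Both upper bounds hold for normalized monotone submodular objectives in the value oracle model of Section 1.3.

The main new idea concerns sets that cost more than half of the budget. Such a set, of value $v$ and cost $c$, is held as an *anchor* and is ignored when marginal values are computed. It secures value $v$ while a replacement is assembled in the remaining budget $1-c$. A set joins the replacement only if its marginal value per unit cost exceeds $v/(1-c)$, so the replacement reaches value $v$ before it runs out of room. A new anchor is accepted only if everything discarded to make room for it, and everything discarded earlier, accounts for an $O(1-c)$ fraction of its value.

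### 1.2 Related Work

Offline, BMC has an $\frac e{e-1}$-approximation, due to Khuller, Moss and Naor [11]. Sviridenko [17] extended it to monotone submodular functions.

For the online problem with equal costs, Saha and Getoor [15] obtained ratio $4$, and Ausiello et al. [1] proved a deterministic lower bound of $2$. Ratio $4$ holds for monotone submodular functions as well [3, 4]. Chan, Huang, Jiang, Kang and Tang [5] improved it to a ratio that tends to $\beta_*$ as the cardinality bound grows. Spaeh, Ene and Nguyen [16] obtained this limit for $k$-submodular functions, and extended their method to knapsack constraints with small items. For items that need not be small, Chan, Jiang, Tang and Wu [6] studied submodular objectives under vector packing constraints. With a single budget, their deterministic ratio is $O(1/(1-r)^2)$.

Our treatment of cheap sets adapts a known scheme. It keeps a growing reference collection, admits an item whose marginal value is large relative to the value of that collection, and holds only the most recently admitted items. Kuhnle [12] used this scheme for a cardinality constraint. Dütting et al. [8] obtained ratio $3.147+O(1/k)$ with it, where $k$ is the cardinality bound, in their Encompassing-Set algorithm. Pham et al. [13] used an offline knapsack version that separates items at half the budget and also considers the best singleton. The fixed threshold used alongside an anchor resembles the streaming rule of Badanidiyuru et al. [2].

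In the streaming model, Hajiaghayi, Mittal and Monemizadeh [9] obtained ratio $2+\varepsilon$ under a knapsack constraint. A streaming algorithm may store an infeasible collection and choose from it at the end, so this result does not apply to OBMC.

When the sets are disjoint, OBMC becomes Removable Online Knapsack, which has randomized $2$-competitive algorithms [7, 10]. As in that line of work and in [14], our randomized algorithm makes a single initial choice between two deterministic ones.

### 1.3 The Model

The budget is $1$. Each arriving set $S$ has a cost $c(S)\in(0,1]$, and $r$ denotes the largest cost in the input. For a collection $\mathcal C$, let $c(\mathcal C)$ be its total cost and let $f(\mathcal C)$ be the weight of its union. After each arrival, the algorithm must hold a collection of cost at most $1$, chosen from the new set and the sets it held just before.

Let ALG be the collection held at the end, and let OPT be an optimal feasible collection. An algorithm is $\rho$-competitive if $f(\mathrm{OPT})\le\rho f(\mathrm{ALG})$ on every input. For a randomized algorithm, the input is fixed in advance and $f(\mathrm{ALG})$ is replaced by its expectation.

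Write $f(S)=f(\{S\})$ and $f(S\mid\mathcal C)=f(\mathcal C\cup\{S\})-f(\mathcal C)$. Our upper bounds use only that $f$ is normalized ($f(\emptyset)=0$), monotone, and submodular ($f(S\mid\mathcal C)$ does not increase as $\mathcal C$ grows). These properties imply that, for every collection $\mathcal A$,

$$
f(\mathrm{OPT})\le f(\mathcal A)+\sum_{S\in\mathrm{OPT}}f(S\mid\mathcal A).\tag{2}
$$

For a general $f$ we assume, as in [5, 6], a value oracle for all collections of items that have arrived, including dropped items. For coverage, the algorithms compute the required values directly.

## 2 Deterministic Lower Bound

The construction combines two earlier ideas. Following [14], an expensive set is followed by cheap sets of slowly increasing value. Then, as in lower bounds for equal costs [1, 3], one cheap set covers everything the algorithm holds.

**Theorem 2.1.** *For every $r\in(0,1)$, every deterministic algorithm for OBMC has competitive ratio at least $\frac1{1-r}+1$ on inputs with maximum cost $r$. This holds even if $r$ is known and all elements have unit weight.*

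*Proof.* Fix an integer $k\ge\max\{3,1/r\}$. Let $N=k^4$ and $h=\lfloor(1-r)k\rfloor+1$, so that $h\le k$. Take pairwise disjoint sets $S_0,\dots,S_N$ with

$$
|S_0|=N,\quad c(S_0)=r,\qquad |S_i|=i,\quad c(S_i)=1/k\quad(1\le i\le N).
$$

The adversary presents them in order. It pauses after the first set $S_t$ following which the algorithm does not hold $S_0$, or at $t=N$ if this never happens. Let $X$ be the union of the sets held at that point. If $X=\emptyset$, the input ends and the ratio is unbounded. So assume $X\ne\emptyset$, and hence $t\ge1$.

At most $h-1$ cheap sets fit together with $S_0$. If $S_0$ was dropped at step $t$, the algorithm therefore holds at most $h$ cheap sets, each of size at most $t$. Otherwise it holds at most $h-1$ cheap sets and $S_0$, whose size is $N=t$. In both cases $|X|\le ht$.

If $t<k^2$, the input ends. Then $f(\mathrm{ALG})\le k^3$ and $f(\mathrm{OPT})\ge k^4$, so the ratio is at least $k$.

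If $t\ge k^2$, the adversary presents one last set $X'$ of cost $1/k$, consisting of $X$ and one new element. Whatever the algorithm does,

$$
f(\mathrm{ALG})\le|X'|\le(h+1)t.
$$

At most $h\le k$ of the $2k$ cheap sets $S_{t-2k+1},\dots,S_t$ intersect $X'$. Taking $X'$ and $k-1$ of the others is feasible, so $f(\mathrm{OPT})\ge|X'|+(k-1)(t-2k)$. The ratio is therefore at least

$$
1+\frac{(k-1)(t-2k)}{(h+1)t}\ \ge\ 1+\frac{(k-1)(1-2/k)}{(1-r)k+2}.
$$

Letting $k\to\infty$ proves the theorem. □

The additive $1$ is caused by overlap between sets. For disjoint sets, consider the standard greedy rule: order all sets seen so far by decreasing value per unit cost, breaking ties by arrival, and keep the longest prefix that fits. A set outside this prefix never returns to it. Unless the prefix contains every set, it costs more than $1-r$, so its value is at least $(1-r)f(\mathrm{OPT})$.

## 3 $\big(\frac1{1-r}+1+O(1-r)\big)$-competitive Algorithm

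In this section $r<1$. Call a set *small* if its cost is at most $\frac12$, and *large* otherwise. The algorithm holds a queue of small sets and at most one large set, the anchor.

**Definitions and notations.** For a parameter $\beta>1$, let

$$
g(c)=\beta^c-1,\qquad \gamma=\sqrt\beta,\qquad \kappa=\frac{\gamma}{\gamma-1}.
$$

Since $g$ is convex and $g(0)=0$, the quotient $g(c)/c$ is nondecreasing. The deterministic algorithm uses $\beta=\beta_*$. In that case $\frac74<\gamma<1.774$ and $\kappa<\frac73$, and

$$
\alpha(\tfrac12)=(2\gamma-1)\kappa=2\gamma+\kappa<5.84.\tag{3}
$$

The state of the algorithm consists of the following.

- $\mathcal A$ is the collection of all small sets accepted so far, including those since dropped. We write $W=f(\mathcal A)$. Large sets never enter $\mathcal A$.
- Each $S\in\mathcal A$ has a *gain* $p(S)$, the amount by which it increased $W$ when it was accepted.
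- $\mathcal Q$ is the queue of small sets currently held, in order of arrival. We write $V=\sum_{S\in\mathcal Q}p(S)$.
- $v$ is the value of the most recent anchor, and $\mu$ is a threshold called the *floor*. Both keep their values when that anchor is dropped.

Initially $\mathcal A$ and $\mathcal Q$ are empty and $v=\mu=0$. We also define

$$
M=\max\{W/\kappa,\ v\},
$$

which will turn out to be a lower bound on the value held.

### 3.1 The Algorithm

Small sets are handled by the following procedure.

**Algorithm 1: enqueue$(S)$.**

1. Let $p(S)=f(S\mid\mathcal A)$.
2. If $p(S)\le\max\{g(c(S))\,W,\ \mu\,c(S)\}$, reject $S$ and return.
3. Add $S$ to $\mathcal A$ and append it to $\mathcal Q$.
4. While $c(\mathcal Q)>1$, drop the oldest set of $\mathcal Q$.

**Algorithm 2: Anchor; operations when a set $S$ of cost $c$ arrives.**

1. If $S$ is small, call **enqueue**$(S)$. If afterwards an anchor is held and $V\ge v$, drop the anchor.
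2. If $S$ is large and $f(S)\le(\alpha(c)-\kappa)\,c\,M$, reject $S$.
3. If $S$ is large and was not rejected, drop all sets held, which empties $\mathcal Q$. Accept $S$ as the anchor, and set $v\leftarrow f(S)$ and $\mu\leftarrow v/(1-c)$.

The algorithm makes one value query per arrival. It evaluates $\alpha$ only at the cost of the arriving set, so it does not need to know $r$. A set is accepted only on arrival, and it remains to check the budget.

**Lemma 3.1.** *After every arrival, the sets held cost at most $1$.*

*Proof.* Procedure **enqueue** ensures that $c(\mathcal Q)\le1$. Suppose that an anchor of cost $c$ is also held. Then $v>0$ and $V<v$. Every set in $\mathcal Q$ was accepted under the current floor $\mu=v/(1-c)$. Hence $c(\mathcal Q)\le V/\mu<1-c$. □

We will use the following properties of $\alpha$.

**Claim 3.2.** *The function $\alpha$ is nondecreasing. For every $c\in(\frac12,1)$,*

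$$
(\alpha(c)-\kappa)\,c\ \ge\ \max\Big\{\gamma,\ \frac{\kappa}{4(1-c)}\Big\}.
$$

*Proof.* On $(0,\frac12]$, the numerator in (1) is nondecreasing and the denominator is decreasing. On $(\frac12,1)$, monotonicity follows because $1/\varepsilon+4\varepsilon$ is decreasing for $\varepsilon\in(0,\frac12]$.

By (3) we have $\alpha(c)-\kappa\ge2\gamma$, which gives the bound $\gamma$. For the second bound, put $\varepsilon=1-c$. It suffices to show that $4\varepsilon(1-\varepsilon)(\alpha(c)-\kappa)\ge\frac73$.

If $\varepsilon\ge\frac14$, the left side is at least $\frac34\cdot2\gamma>\frac{21}8$. If $\varepsilon<\frac14$, then $4(1-\varepsilon)>3$ and

$$
\varepsilon(\alpha(c)-\kappa)\ge1-\tfrac43\varepsilon+4\varepsilon^2=(2\varepsilon-\tfrac13)^2+\tfrac89\ge\tfrac89,
$$

so the left side is at least $\frac83$. □

### 3.2 Competitive Analysis

Divide the run into *epochs*. The first epoch begins with the input, and a new one begins whenever an anchor is accepted. Within an epoch, $v$ and $\mu$ are constant. An *overflow* occurs when Line 4 of **enqueue** drops a set.

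We first analyze the queue. The next lemma holds for every $\beta>1$, and we use it again in Section 4.

**Lemma 3.3.** *After every arrival, $f(\mathcal Q)\ge V$. Suppose that every small set costs at most $s\le\frac12$ and that an overflow has occurred in the current epoch. Then*

$$
c(\mathcal Q)>1-s\qquad\text{and}\qquad V\ge\big(1-\beta^{-(1-s)}\big)W\ge W/\kappa.
$$

*Proof.* The gain of $S\in\mathcal Q$ is its marginal value with respect to all earlier sets of $\mathcal A$. By submodularity, its marginal value with respect to the earlier sets of $\mathcal Q$ is at least as large. Summing over $\mathcal Q$ gives $f(\mathcal Q)\ge V$.

Consider the last set dropped by Line 4. Just before it was dropped, the queue cost more than $1$. Since then sets have only been appended, so $c(\mathcal Q)>1-s$.

The queue is a suffix of $\mathcal A$ in order of acceptance. Thus $W-V$ is the value that $f(\mathcal A)$ had just before the oldest set of $\mathcal Q$ was accepted. Accepting $S$ raises $f(\mathcal A)$ to at least $1+g(c(S))=\beta^{c(S)}$ times its previous value. Therefore

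$$
W\ge\beta^{c(\mathcal Q)}(W-V)\ge\beta^{1-s}(W-V).
$$

Rearranging, and using $1-\beta^{-1/2}=1/\kappa$, completes the proof. □

This settles inputs without large sets.

**Lemma 3.4.** *If $r\le\frac12$, then $f(\mathrm{OPT})\le\alpha(r)f(\mathrm{ALG})$.*

*Proof.* There is a single epoch, and $\mu=0$. Since $\mathcal A$ and $W$ only grow, every input set $S$ satisfies

$$
f(S\mid\mathcal A)\le g(c(S))\,W\le\frac{g(r)}r\,c(S)\,W
$$

at termination. By (2), $f(\mathrm{OPT})\le(1+g(r)/r)W$.

If there was no overflow, then $f(\mathrm{ALG})=W$. Otherwise Lemma 3.3 with $s=r$ gives $f(\mathrm{ALG})\ge(1-\beta_*^{-(1-r)})W$. □

In the next three lemmas we assume $r>\frac12$ and write $\alpha=\alpha(r)$. Thus $\alpha\ge2\gamma+\kappa>5$, and $\alpha\ge\alpha(c)$ for every cost $c$ in the input. Let $D$ be the value of $W$ at the beginning of the current epoch. The first of these lemmas shows that $D$ is small relative to the anchor.

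**Lemma 3.5.** *The value of each anchor is at least $\gamma$ times that of the previous one. In particular, $M$ never decreases. In every epoch,*

$$
D\le(\kappa-1)v\qquad\text{and}\qquad D+\mu\le(\alpha-1)v.
$$

*Proof.* In the first epoch $D=v=\mu=0$. Consider a later epoch, whose anchor has cost $c$, and let $M'$ be the value of $M$ just before that anchor arrived. By the acceptance rule and Claim 3.2,

$$
v>(\alpha(c)-\kappa)\,c\,M'\ge\gamma M'.
$$

This proves the first assertion. Since $W$ never decreases, neither does $M$.

We also have $D\le\kappa M'$. Applying both bounds of Claim 3.2 gives

$$
D\le\frac{\kappa v}{(\alpha(c)-\kappa)c}\le\min\Big\{\frac\kappa\gamma,\ 4(1-c)\Big\}\,v.
$$

The first inequality of the lemma follows from $\kappa/\gamma=\kappa-1$. For the second,

$$
D+\mu\le\Big(4(1-c)+\frac1{1-c}\Big)v\le(\alpha(c)-1)v\le(\alpha-1)v.\qquad\square
$$

Next we bound the value held by the algorithm from below.

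**Lemma 3.6.** *Let $L$ be the value of the collection held after any arrival. Then $M\le L$ and $W+\mu\le\alpha L$.*

*Proof.* By monotonicity and Lemma 3.3, $L\ge V$. We distinguish two cases.

*No overflow has occurred in the current epoch.* Then $W=D+V$, and $V$ has not decreased during the epoch. We claim that $L\ge v$. This is trivial in the first epoch, and it is clear if the anchor is still held. If the anchor was dropped, then $V\ge v$ held at that time and still holds. Lemma 3.5 now gives

$$
W\le(\kappa-1)v+V\le\kappa L,\qquad W+\mu\le(\alpha-1)v+V\le\alpha L.
$$

The first inequality, together with $v\le L$, shows that $M\le L$.

*An overflow has occurred in the current epoch.* By Lemma 3.3, $c(\mathcal Q)>\frac12$ and $W\le\kappa V$. All sets of $\mathcal Q$ were accepted under the current floor, so $V\ge\mu/2$. Since anchors cost more than $\frac12$, we have $\mu\ge2v$, and hence $V\ge v$. Thus $M\le V\le L$, and

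$$
W+\mu\le(\kappa+2)V\le\alpha L.\qquad\square
$$

Finally, we bound the marginal values that appear in (2).

**Lemma 3.7.** *At termination, every input set $S$ satisfies $f(S\mid\mathcal A)\le\lambda\,c(S)$, where*

$$
\lambda=\max\{(\alpha-\kappa)M,\ \mu\}.
$$

*Proof.* Let $c=c(S)$, and use primes for the state just before $S$ arrived. There are four cases.

- *$S$ is small and was accepted.* Then $S\in\mathcal A$, so its marginal value is $0$.

- *$S$ is small and was rejected.* By submodularity, $f(S\mid\mathcal A)\le\max\{g(c)W',\ \mu'c\}$. For the first term we use $g(c)\le2c\,g(\frac12)=2(\gamma-1)c$ and $W'\le\kappa M$, which give
$$
g(c)W'\le2\gamma Mc\le(\alpha-\kappa)Mc.
$$
For the second term, if $S$ arrived in the last epoch then $\mu'=\mu$. If it arrived in an earlier epoch, Lemma 3.5 gives
$$
\mu'\le(\alpha-1)v'\le\tfrac47(\alpha-1)v\le(\alpha-\tfrac73)M\le(\alpha-\kappa)M.
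$$
The third inequality holds because $\alpha\ge\frac{37}9$.

- *$S$ is large and was rejected.* Then $f(S\mid\mathcal A)\le f(S)\le(\alpha(c)-\kappa)cM'\le(\alpha-\kappa)Mc$.

- *$S$ is large and was accepted.* Anchor values increase, so $f(S\mid\mathcal A)\le f(S)\le v\le M\le2Mc\le(\alpha-\kappa)Mc$. □

**Theorem 3.8.** *For every normalized monotone submodular $f$, and in particular for OBMC, Algorithm **Anchor** is $\alpha(r)$-competitive on all inputs with maximum cost $r<1$.*

*Proof.* Lemma 3.4 covers $r\le\frac12$. For $r>\frac12$, inequality (2) and Lemma 3.7 give

$$
f(\mathrm{OPT})\le W+\lambda=\max\{W+(\alpha-\kappa)M,\ W+\mu\}.
$$

The first term is at most $\alpha M$, because $W\le\kappa M$. By Lemma 3.6, both terms are at most $\alpha f(\mathrm{ALG})$. □

The simpler bounds stated in the introduction follow by calculation.

**Corollary 3.9.** *For every $r\in(0,1)$ we have $\alpha(r)\le\frac{\beta_*}{1-r}$ and $\alpha(r)<\frac1{1-r}+4$. For $r\in[\frac34,1)$, the optimal deterministic competitive ratio of OBMC lies between $\frac1{1-r}+1$ and $\frac1{1-r}+1+4(1-r)$.*

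*Proof.* We begin with the first bound for $r\le\frac12$. Put $T=\ln\beta_*=\beta_*-2$, so that $1.146<T<1.147$. The function $g(r)/r=\sum_{j\ge1}T^jr^{j-1}/j!$ is convex. It tends to $T$ at $0$ and equals $2(\gamma-1)<1.548$ at $\frac12$. Hence

$$
1+g(r)/r\le1+T+0.804\,r\le(1+T)\,e^{0.38r}.
$$

Let $\varphi(x)=x/(1-e^{-x})$. For $0<x\le\sqrt3$, the inequality $e^x-1\ge x+x^2/2+x^3/6$ gives

$$
(\ln\varphi)'(x)=\frac1x-\frac1{e^x-1}\ge\frac{3+x}{6+3x+x^2}\ge\frac13.
$$

Thus $\varphi(T(1-r))\le e^{-Tr/3}\varphi(T)$. Since $T/3>0.38$,

$$
(1-r)\alpha(r)=\Big(1+\frac{g(r)}r\Big)\frac{\varphi(T(1-r))}T\le\frac{1+T}{1-e^{-T}}=\frac{\beta_*-1}{1-1/\beta_*}=\beta_*.
$$

For $r>\frac12$, put $\varepsilon=1-r$. Then $\varepsilon\,\alpha(r)\le\max\{5.84\,\varepsilon,\ 1+\varepsilon+4\varepsilon^2\}<3$. This proves the first bound.

If $\alpha(r)\le5.84$, the first bound implies

$$
\alpha(r)-\frac1{1-r}\le\alpha(r)\Big(1-\frac1{\beta_*}\Big)<4.
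$$

Otherwise $r>\frac12$, and $\alpha(r)-\frac1{1-r}=1+4(1-r)<3$. This proves the second bound.

For $r\ge\frac34$ we have $\frac1{1-r}+1+4(1-r)\ge6>\alpha(\frac12)$. The last assertion therefore follows from Theorems 2.1 and 3.8. □

## 4 $5.72$-competitive Randomized Algorithm

We now allow all costs in $(0,1]$. In this section we take $\beta=49/9$, so that $\gamma=\frac73$ and $\kappa=\frac74$. Let

$$
T=\ln\beta\approx1.6946,\qquad \rho=\kappa(1+T)<4.72.
$$

Before the input begins, the algorithm chooses one of two rules.

1. With probability $\frac\rho{\rho+1}$, it rejects all large sets and passes every small set to **enqueue**, with $\mu=0$ throughout.
2. With probability $\frac1{\rho+1}$, it always holds the single most valuable set seen so far.

The improvement over [14] comes partly from the queue and partly from a second use of the best single set. If OPT contains a large set, the best single set pays for it. If not, it pays for the amount by which the thresholds $g(c)W$ exceed $TcW$.

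**Theorem 4.1.** *For every normalized monotone submodular $f$ and all costs in $(0,1]$, this algorithm is $5.72$-competitive against an oblivious adversary.*

*Proof.* Let $\mathcal A$, $\mathcal Q$ and $W$ describe the final state of the first rule, and let $v^*$ be the largest value of a single input set. If the first rule never overflows, then $f(\mathcal Q)=W$. Otherwise Lemma 3.3 applies. In both cases $W\le\kappa f(\mathcal Q)$.

Write $z_S=f(S\mid\mathcal A)$. Every set satisfies $z_S\le v^*$, and every small set also satisfies $z_S\le g(c(S))W$. We claim that

$$
\sum_{S\in\mathrm{OPT}}z_S\le TW+v^*.\tag{4}
$$

Suppose first that OPT contains a large set. That set contributes at most $v^*$. The other sets are small and cost less than $\frac12$ in total. Since $g(c)\le2c\,g(\frac12)$, they contribute at most $g(\frac12)W=\frac43W\le TW$.

Now suppose that all sets of OPT are small. Comparing power series shows that $e^x-1\le x/(1-x/2)$ for $0\le x<2$. As $T\le2$, this gives $(1-c)g(c)\le Tc$ for $c\le\frac12$. A small set of cost $c$ therefore satisfies

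$$
z_S=(1-c)z_S+cz_S\le(1-c)g(c)W+cv^*\le c\,(TW+v^*).
$$

Summing over OPT proves (4).

By (2) and (4),

$$
f(\mathrm{OPT})\le(1+T)W+v^*\le\rho f(\mathcal Q)+v^*=(\rho+1)\,\mathbb E[f(\mathrm{ALG})].\qquad\square
$$

## 5 Conclusion

For maximum cost $r<1$, the optimal deterministic competitive ratio of OBMC is $\frac1{1-r}+1+O(1-r)$. The same holds for monotone submodular maximization with preemption under a budget, in the value oracle model. As $r\to1$, general submodular objectives are therefore no harder than unit-weight coverage, up to a vanishing additive term.

We have not determined the exact ratio for any fixed $r$. For large $r$, the question is whether the $O(1-r)$ term can be removed. The gap is wider for smaller $r$: our bounds are $3$ and $5.84$ at $r=\frac12$, and they tend to $2$ and $\beta_*$ as $r\to0$. We also leave open the optimal randomized ratio for unrestricted costs.

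## References

[1] G. Ausiello, N. Boria, A. Giannakos, G. Lucarelli, and V. T. Paschos. Online maximum $k$-coverage. *Discrete Applied Mathematics*, 160(13–14):1901–1913, 2012.

[2] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. In *KDD*, pages 671–680, 2014.

[3] N. Buchbinder, M. Feldman, and R. Schwartz. Online submodular maximization with preemption. *ACM Transactions on Algorithms*, 15(3):30:1–30:31, 2019.

[4] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: Matchings, matroids, and more. In *IPCO*, pages 210–221, 2014.

[5] T-H. H. Chan, Z. Huang, S. H.-C. Jiang, N. Kang, and Z. G. Tang. Online submodular maximization with free disposal: Randomization beats 1/4 for partition matroids. In *SODA*, 2017. arXiv:1610.07770.

[6] T-H. H. Chan, S. H.-C. Jiang, Z. G. Tang, and X. Wu. Online submodular maximization problem with vector packing constraint. In *ESA*, pages 24:1–24:14, 2017.

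[7] M. Cygan, Ł. Jeż, and J. Sgall. Online knapsack revisited. *Theory of Computing Systems*, 2016.

[8] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, and M. Zadimoghaddam. Consistent submodular maximization. In *ICML*, 2024. arXiv:2405.19977.

[9] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

[10] X. Han, Y. Kawase, and K. Makino. Randomized algorithms for online knapsack problems. *Theoretical Computer Science*, 562:395–405, 2015.

[11] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 70(1):39–45, 1999.

[12] A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. In *AISTATS*, 2021.

[13] C. V. Pham, T. D. Tran, D. T. K. Ha, and M. T. Thai. Linear query approximation algorithms for non-monotone submodular maximization under knapsack constraint. arXiv:2305.10292, 2023.

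[14] D. Rawitz and A. Rosén. Online budgeted maximum coverage. *Algorithmica*, 2021. Preliminary version in *ESA*, pages 73:1–73:17, 2016.

[15] B. Saha and L. Getoor. On maximum coverage in the streaming model & application to multi-topic blog-watch. In *SIAM International Conference on Data Mining*, pages 697–708, 2009.

[16] F. Spaeh, A. Ene, and H. L. Nguyen. Online and streaming algorithms for constrained $k$-submodular maximization. arXiv:2305.16013, 2023.

[17] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*, 32(1):41–43, 2004.
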